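# Differentially Private Distributed Matrix Multiplication: The Exact Price of Protecting Every Coalition Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimal codes for differentially private multiplication protect the inputs from $t$ nodes and promise nothing about $t+1$. In the code of Devulapalli, Cadambe, Calmon and Jeong, one node sees noisy data, while any two nodes recover the data exactly. We ask what accuracy is possible when every coalition size has its own privacy budget. We answer this for linear codes in which each node stores a fraction $\mu$ of each input and any $N$ of $P$ nodes respond. The budgets define two independent random integers $K_A,K_B$, and the optimal relative mean square error is the expectation of $1-\mu(N-K_A-K_B)$ clipped to $[0,1]$. The formula is exact when privacy is measured by noise power or by metric concentrated differential privacy. It also gives exact results under pure differential privacy for scalars and for inner products.**

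***Index Terms*—Differential privacy, collusion, gradual release, mean square error, coded computing, distributed matrix multiplication.**

## I. Introduction

A user who outsources a computation seldom knows how many computation nodes will collude. Secure multiparty computing (MPC) nevertheless asks her to name a threshold $t$. With Shamir sharing [6], the BGW algorithm [5] then multiplies two inputs on $2t+1$ nodes. If $t+1$ nodes collude, they learn both inputs.

Devulapalli, Cadambe, Calmon and Jeong [1] showed that differential privacy (DP) permits approximate multiplication on fewer nodes. For $t=1$, their node $i$ multiplies

$$\tilde{\mathbf A}_i=\mathbf A+u_i\mathbf\Lambda,\qquad \tilde{\mathbf B}_i=\mathbf B+u_i\mathbf\Theta,$$

where $\mathbf\Lambda,\mathbf\Theta$ are noise matrices. For unit-variance scalars, the error approaches the optimum $(1+\sigma^{-2})^{-2}$ as the distinct points $u_i$ approach the required noise level $\sigma$. The decoder exploits the tiny difference between two shares. The same difference lets two nodes cancel the noise completely.

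DP is a quantitative notion, so the user could instead require $\epsilon_1$-DP against one node, $\epsilon_2$-DP against two, and so on up to the entire system. This leads to our question: *what is the best accuracy under a prescribed budget for every coalition size?* To our knowledge, this question has not been studied.

### Summary of Contributions

Suppose that any $k$ nodes must see $\mathbf A$ through noise of power at least $\sigma_k^2$, and $\mathbf B$ through noise of power at least $\tau_k^2$. Let $K_A,K_B\in\{0,\dots,P\}$ be independent, with

$$\Pr[K_A\ge k]=\frac{\sigma_k^2}{1+\sigma_k^2},\qquad \Pr[K_B\ge k]=\frac{\tau_k^2}{1+\tau_k^2},\qquad 1\le k\le P. \tag{1.1}$$

Suppose also that each node stores a fraction $\mu$ of each input. We prove that the optimal relative error from $N$ responses is

$$\Phi=\mathbb E\Big[\big[\,1-\mu(N-K_A-K_B)\,\big]_0^1\Big], \tag{1.2}$$

where $[x]_0^1=\min(1,\max(0,x))$. Without privacy, the error is $[1-\mu N]_0^1$. Privacy therefore costs exactly as much as losing $K_A+K_B$ of the nodes. For full-size shares, as in [1], the formula reads

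$$\Phi=\Pr[K_A+K_B\ge N].$$

This is the probability that BGW interpolation lacks enough points when the two sharing polynomials have degrees $K_A$ and $K_B$.

Following [1], we first work with noise power and then translate to DP.

### A. Related Work

**Differential Privacy and Secure MPC:** The closest result is due to Cadambe, Devulapalli, Jeong and Calmon [2]. They prove that $(1+\sigma^{-2})^{-2}$ is optimal whenever $t<N\le 2t$, using layered noise and a converse that splits the nodes into two groups. They also treat matrices, and they name memory constraints as a topic for future study. Hu and Cadambe add erasures and adversaries [3] and more multiplicands [4]. They observe in [4] that the optimal error is a product of estimation residuals, which is the two-level case of our estimator.

These works use one threshold and full-size shares. We remove both restrictions for two multiplicands. Example 2 shows that a single split of the nodes then underestimates the error by a factor approaching $N+1$.

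**Coded Computing:** Our encoding polynomials have the MatDot form [7]. Decoding them from evaluation points near zero is the idea of Jeong et al. [8], and its cost in precision is studied in [9]. We show that these evaluation points also control what each coalition learns. For $\mu=1/m$, perfect privacy and exact recovery are possible from any $2m+2t-1$ nodes [10], or from $m+2t$ nodes without stragglers [11]. Formula (1.2) gives the optimal error for every number of nodes.

**Privacy-Utility Trade-offs:** Leakage that depends on coalition size has been studied for storing a secret [12]. Releases of one value at several DP levels were constructed by Koufogiannis, Han and Pappas [13]; see also [14]. We use their noise couplings, as well as the optimal noise of Geng and Viswanath [15].

## II. Background on Differential Privacy

Let $\mathcal M$ be a randomized map on matrices. Its *privacy loss* between $\mathbf A$ and $\mathbf A'$ is the least $\lambda$ such that $\Pr[\mathcal M(\mathbf A)\in E]\le e^\lambda\Pr[\mathcal M(\mathbf A')\in E]$ for all events $E$.

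The map is *$\epsilon$-DP* [16] if this loss is at most $\epsilon$ whenever $\|\mathbf A-\mathbf A'\|_F\le1$. It is *$\rho$-zCDP* (zero-concentrated DP [17]) if, for the same pairs, the Rényi divergence of each order $\alpha>1$ is at most $\alpha\rho$. The stronger *metric* versions (cf. [18]) require the bounds $\epsilon\|\mathbf A-\mathbf A'\|_F$ and $\alpha\rho\|\mathbf A-\mathbf A'\|_F^2$ for all pairs.

All four notions are preserved by post-processing. We use two further facts.

- Adding i.i.d. Gaussian noise of variance $\sigma^2$ is metric $1/(2\sigma^2)$-zCDP [17].
- Among scalar noises $Z$ for which $x\mapsto x+Z$ is $\epsilon$-DP, the minimum of $\mathbb E[Z^2]$ is
$$v(\epsilon)=\frac{2^{-2/3}b^{2/3}(1+b)^{2/3}+b}{(1-b)^2},\qquad b=e^{-\epsilon}. \tag{2.1}$$
It is attained by a symmetric *staircase* distribution with exponential tails [15].

## III. System Model and Problem Statement

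### A. Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\langle\mathbf V,\mathbf A\rangle=\operatorname{tr}(\mathbf V^T\mathbf A)$. Orthogonality and projection of random variables refer to the inner product $\mathbb E[XY]$.

### B. System Model

The inputs are $\mathbf A\in\mathbb R^{n\times L}$ and $\mathbf B\in\mathbb R^{L\times n}$. Fix $\ell\in[L]$ and put $\mu=\ell/L$. Node $i\in[P]$ holds the shares

$$\tilde{\mathbf A}_i=f_i(\mathbf A)+\mathbf R_i\in\mathbb R^{n\times\ell},\qquad \tilde{\mathbf B}_i=g_i(\mathbf B)+\mathbf S_i\in\mathbb R^{\ell\times n},$$

where $f_i,g_i$ are arbitrary linear maps. The families $(\mathbf R_i)_i$ and $(\mathbf S_i)_i$ have finite second moments and are independent of each other and of the inputs.

For each $\mathcal S\subseteq[P]$ of size $N$, the decoder outputs

$$\widehat{\mathbf C}_{\mathcal S}=\sum_{i\in\mathcal S}w_{i,\mathcal S}\,\tilde{\mathbf A}_i\tilde{\mathbf B}_i .$$

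The maps, noise distributions and weights form a *$(P,N)$ coding scheme* $\Gamma$. The shares in [1] correspond to $n=\ell=L$ with identity maps.

**Privacy of a $(P,N)$ coding scheme**

As in [2], each input has its own budget. Every linear combination of the entries of some shares of $\mathbf A$ has the form $\langle\mathbf V,\mathbf A\rangle+Z$, where $Z$ collects the noise terms.

**Definition 3.1 (Noise profile).** Let $\boldsymbol\sigma=(\sigma_1\ge\dots\ge\sigma_P\ge0)$. The shares of $\mathbf A$ have *profile* $\boldsymbol\sigma$ if, for every $k$, every linear combination of the entries of any $k$ shares satisfies

$$\mathbb E[Z^2]\ge\sigma_k^2\|\mathbf V\|_F^2 .$$

A scheme has profiles $(\boldsymbol\sigma,\boldsymbol\tau)$ if, in addition, the shares of $\mathbf B$ have profile $\boldsymbol\tau$.

Setting $\sigma_k=0$ leaves coalitions of size $k$ unconstrained. The scalar constraint in [1, Theorem 4.5] is the profile $(\sigma,0,\dots,0)$.

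**Accuracy of a $(P,N)$ coding scheme**

**Assumption 3.1.** The matrices $\mathbf A,\mathbf B$ are independent. Each has uncorrelated entries of mean $0$ and variance $1$.

Thus $\mathbb E\|\mathbf{AB}\|_F^2=n^2L$. This normalizes the entries, whereas [1] bounds the total energy of each matrix. The privacy guarantees do not use the assumption.

**Definition 3.2.** Let $\mathsf{LMSE}(\Gamma)=\max_{|\mathcal S|=N}\mathbb E\|\mathbf{AB}-\widehat{\mathbf C}_{\mathcal S}\|_F^2$. Let $\mathsf{LMSE}^*(\boldsymbol\sigma,\boldsymbol\tau)$ be its infimum over schemes with profiles $(\boldsymbol\sigma,\boldsymbol\tau)$.

## IV. Summary of Results

Throughout, $\Phi=\Phi(\boldsymbol\sigma,\boldsymbol\tau)$ is given by (1.1) and (1.2). Privacy statements are written for $\mathbf A$ and hold in the same way for $\mathbf B$. Complete proofs are in Appendix A.

### A. Achievability

**Theorem 4.1.** *For all $P\ge N\ge1$, all profiles and every $\Delta>0$, there is a scheme $\Gamma$ with profiles $(\boldsymbol\sigma,\boldsymbol\tau)$ and*

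$$\mathsf{LMSE}(\Gamma)\le n^2L\,\Phi+\Delta .$$

*If $\ell=L$, its shares can be taken in the form $\mathbf A+\mathbf R_i$, $\mathbf B+\mathbf S_i$.*

*Proof Sketch.* Take $\ell=L$. Let $\hat{\mathbf A}_j$ and $\hat{\mathbf B}_j$ be successively better estimates of the inputs, at noise levels $\sigma_j$ and $\tau_j$, with $\hat{\mathbf A}_0=0$. Evaluate

$$\sum_j(\hat{\mathbf A}_j-\hat{\mathbf A}_{j-1})x^{j-1}\qquad\text{and}\qquad\sum_j\hat{\mathbf B}_jx^{j-1}$$

at points near zero. Any $k$ evaluations determine the first $k$ coefficients, up to a small perturbation that depends on the later ones. A little extra noise hides this perturbation. Any $N$ products determine approximately the coefficient of $x^{N-1}$ in the product polynomial, namely

$$\sum_{j=1}^N(\hat{\mathbf A}_j-\hat{\mathbf A}_{j-1})\hat{\mathbf B}_{N+1-j}.$$

Its relative error is $\Phi$. □

**Theorem 4.2.** *The scheme of Theorem 4.1 can be chosen to have any one of the following properties, for every $k$ with $\sigma_k>0$.*

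*(a) Any $k$ shares are metric $1/(2\sigma_k^2)$-zCDP.*

*(b) Any $k$ shares are metric $(\sqrt{2\nu_k}/\sigma_k+\Delta)$-DP, where $\nu_k=n\min(k\ell,L)$.*

*(c) If $n=\ell=1$, $\sigma_1^2=v(\epsilon)$ and $\sigma_k=0$ for $k\ge2$, each share is $(\epsilon+\Delta)$-DP.*

### B. Converse

**Theorem 4.3.** *Every scheme with profiles $(\boldsymbol\sigma,\boldsymbol\tau)$ satisfies, for every $\mathcal S$ of size $N$,*

$$\mathbb E\|\mathbf{AB}-\widehat{\mathbf C}_{\mathcal S}\|_F^2\ge n^2L\,\Phi .$$

*This remains true if each node applies any bilinear map to its two shares, the decoder applies any linear map, and the shares of $\mathbf B$ have any finite size.*

In particular, no other way of partitioning the matrices improves the error at the same storage.

**Theorem 4.4.** *If any $k$ shares satisfy a guarantee below, then the inequality of Definition 3.1 holds for that $k$ with the listed value of $\sigma_k^2$.*

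| Guarantee | $\rho$-zCDP | metric $\rho$-zCDP | $\epsilon$-DP | metric $\epsilon$-DP |
|---|---|---|---|---|
| $\sigma_k^2$ | $1/(e^{2\rho}-1)$ | $1/(2\rho)$ | $v(\epsilon)$ | $2/\epsilon^2$ |

### C. Tight characterization

Theorems 4.1 and 4.3 give our main result.

**Theorem 4.5.** *For all $n$, $L$, $\ell\le L$, $P\ge N$ and all profiles,*

$$\mathsf{LMSE}^*(\boldsymbol\sigma,\boldsymbol\tau)=n^2L\;\mathbb E\Big[\big[\,1-\mu(N-K_A-K_B)\,\big]_0^1\Big].$$

**Corollary 4.6.** *Give coalitions of size $k$ a budget $\rho_k$ or $\epsilon_k$ in $(0,\infty]$, nondecreasing in $k$.*

*(a) Under metric zCDP, the infimal error is $n^2L\Phi$ with $\sigma_k^2=1/(2\rho_k)$. Under ordinary zCDP, it lies between the values of $n^2L\Phi$ at $\sigma_k^2=1/(e^{2\rho_k}-1)$ and at $\sigma_k^2=1/(2\rho_k)$.*

*(b) For scalars under metric DP, it is $\Pr[K_A+K_B\ge N]$ with $\sigma_k^2=2/\epsilon_k^2$.*

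*(c) For inner products with $n=\ell=1$, suppose that only single nodes are constrained, by ordinary $\epsilon$-DP for each input. Put $a=v(\epsilon)/(1+v(\epsilon))$. The infimal error is $L-N+2a$ for $2\le N\le L$, is $a^2$ for $N=L+1$, and is $0$ for $N\ge L+2$.*

*Proof.* The lower bounds follow from Theorems 4.3 and 4.4, and the upper bounds from Theorem 4.2. In (b) and (c), apply Theorem 4.2 with slightly smaller budgets and use the continuity of $\Phi$. In (c), $K_A$ and $K_B$ are Bernoulli$(a)$. □

In the following examples, $\boldsymbol\tau=\boldsymbol\sigma$ and $a_k=\sigma_k^2/(1+\sigma_k^2)$.

**Example 1 (The setting of [1]).** For $\mu=1$ and $N=2$,

$$\Phi=a_1^2+2(1-a_1)a_2 .$$

The first term is the scalar optimum of [1]. The second is the exact price of retaining privacy when both nodes collude.

**Example 2 (One split is not enough).** Let $\mu=1$ and $a_k=q^k$ with $0<q<1$. Splitting the nodes into groups of sizes $k$ and $N-k$ gives the lower bound $a_ka_{N-k}=q^N$, for every $k$. The true optimum is $(1+N(1-q))q^N$.

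**Example 3 (Independent noise).** Let $\mu=1$. Independent noise of variance $1/s$ at each node has the profile $\sigma_k^2=1/(ks)$. Its best decoder captures a fraction $Ns^2/(1+2s+Ns^2)\sim Ns^2$ of the energy of $\mathbf{AB}$ as $s\to0$. With the same profile, our code captures $1-\Phi\sim N(N+1)s^2/2$. This gains a factor $(N+1)/2$ without lowering the noise level of any coalition.

**Example 4 (One threshold, small shares).** Let $\mu=1/m$, with $a_k=a$ for $k\le t$ and $a_k=0$ for $k>t$. With $\psi(x)=[1-x/m]_0^1$,

$$\Phi=(1-a)^2\psi(N)+2a(1-a)\psi(N-t)+a^2\psi(N-2t).$$

For $m=1$ and $t<N\le2t$, this is the constant value $a^2$ found in [2]. For $m\ge t$ and $m+t\le N\le m+2t$, it is $a^2(m+2t-N)/m$, so every additional node helps.

## V. Discussion and Future Work

Our converse uses just one ordering of the nodes: it protects $\mathbf A$ from the prefixes and $\mathbf B$ from the suffixes. Theorem 4.5 shows that protecting all the other coalitions costs nothing further. This depends on the nodes being trusted equally. Appendix B solves the scalar problem for two unequally trusted nodes, where the optimum is strictly larger than the bound from either ordering. The case of many unequally trusted nodes is open.

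We have not determined the optimum under pure DP for general matrices, since the noise powers in Theorems 4.2(b) and 4.4 differ by the factor $\nu_k$. For the max-norm neighbours of [1], our lower bounds remain valid, but we do not claim that they are tight for matrices. Our results also assume linear decoding and independent noise for the two inputs. Finally, as in [1], [2] and [8], approaching the infimum with our codes requires growing numerical precision.

## Appendix A: Proofs

For $k\in[P]$, put $c_k=1/(1+\sigma_k^2)$ and $d_k=1/(1+\tau_k^2)$. Put $c_k=d_k=0$ for $k\le0$. Both sequences are nondecreasing. Define

$$\theta_k=\sum_{r=1}^Lc_{k+1-\lceil r/\ell\rceil},\qquad 0\le k\le N,$$

so that $\theta_0=0$.

**Lemma A.1.**

$$L(1-\Phi)=\sum_{k=1}^N(d_{N+1-k}-d_{N-k})\,\theta_k=\sum_{k=1}^Nd_{N+1-k}(\theta_k-\theta_{k-1}).$$

*Proof.* Since $c_j=\Pr[K_A<j]$,

$$\theta_k=\mathbb E\,\#\{r\in[L]:\lceil r/\ell\rceil\le k-K_A\}=\mathbb E\min\big(L,\ell(k-K_A)_+\big).$$

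Also, $d_{N+1-k}-d_{N-k}=\Pr[K_B=N-k]$. The first sum is therefore $\mathbb E\min(L,\ell(N-K_A-K_B)_+)=L(1-\Phi)$. Summation by parts gives the second. □

### A. Achievability

**Construction.** Take noise matrices $\mathbf Z_1,\dots,\mathbf Z_P$ of the same shape as $\mathbf A$, and put $\mathbf Z_{P+1}=0$ and $\sigma_{P+1}=0$. We require the increments $\mathbf Z_j-\mathbf Z_{j+1}$ to be independent, each with i.i.d. centred entries of variance $\sigma_j^2-\sigma_{j+1}^2$. Set

$$\hat{\mathbf A}_j=c_j(\mathbf A+\mathbf Z_j)\quad(j\ge1),\qquad \hat{\mathbf A}_j=0\quad(j\le0).$$

Define $\hat{\mathbf B}_j$ in the same way from $\boldsymbol\tau$, with independent noise.

For an integer $s$, let $j(s)=\lceil s/\ell\rceil$, and let $\pi(s)\in[L]$ be congruent to $s$ modulo $L$. For $s\in[N\ell]$, define

$$\boldsymbol\alpha_s=\text{column }\pi(s)\text{ of }\hat{\mathbf A}_{j(s)}-\hat{\mathbf A}_{j(s-L)},\qquad \boldsymbol\beta_s=\text{row }\pi(s)\text{ of }\hat{\mathbf B}_{N+1-j(s)}.$$

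Thus we visit the columns of $\mathbf A$ cyclically, and each visit records the improvement in the estimate since the previous visit.

Let $\mathbf D_j\in\mathbb R^{n\times\ell}$ have the columns $\boldsymbol\alpha_s$ with $j(s)=j$. Let $\mathbf F_j\in\mathbb R^{\ell\times n}$ have the corresponding rows $\boldsymbol\beta_s$. For $\gamma>0$, put

$$p(x)=\sum_{j=1}^N(\mathbf D_j+\gamma\mathbf W_j)x^{j-1},\qquad q(x)=\sum_{j=1}^N(\mathbf F_j+\gamma\mathbf W'_j)x^{N-j}.$$

The entries of the matrices $\mathbf W_j,\mathbf W'_j$ are fresh i.i.d. variables of mean $0$ and variance $1$. Node $i$ receives $p(x_i)$ and $q(x_i)$, where $x_i=\delta i$ and $\delta>0$. The decoding weights are

$$w_{i,\mathcal S}=\prod_{i'\in\mathcal S\setminus\{i\}}(x_i-x_{i'})^{-1}.$$

**Lemma A.2.** $\ \mathbb E\big\|\mathbf{AB}-\sum_j\mathbf D_j\mathbf F_j\big\|_F^2=n^2L\Phi$.

*Proof.* At any one position of the matrix, and for $1\le j\le h$,

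$$\mathbb E[\hat A_j\hat A_h]=c_jc_h(1+\sigma_h^2)=c_j=\mathbb E[\hat A_jA].$$

Hence increments of $j\mapsto\hat A_j$ over non-overlapping intervals are orthogonal. Entries at different positions are also orthogonal. So for a fixed row $x$, the variables $(\boldsymbol\alpha_s)_x$ are pairwise orthogonal, and

$$\mathbb E[(\boldsymbol\alpha_s)_x^2]=\mathbb E[(\boldsymbol\alpha_s)_xA_{x,\pi(s)}]=c_{j(s)}-c_{j(s-L)}.$$

Likewise, $\mathbb E[(\boldsymbol\beta_s)_y^2]=\mathbb E[(\boldsymbol\beta_s)_yB_{\pi(s),y}]=d_{N+1-j(s)}$.

By independence, the products $(\boldsymbol\alpha_s)_x(\boldsymbol\beta_s)_y$ are pairwise orthogonal. For each of them, both the second moment and the inner product with $(\mathbf{AB})_{x,y}$ equal $(c_{j(s)}-c_{j(s-L)})d_{N+1-j(s)}$. The error in entry $(x,y)$ is therefore

$$L-\sum_{s=1}^{N\ell}(c_{j(s)}-c_{j(s-L)})\,d_{N+1-j(s)}.$$

Telescoping gives

$$\sum_{s=1}^{k\ell}(c_{j(s)}-c_{j(s-L)})=\sum_{r=1}^Lc_{j(k\ell+1-r)}=\theta_k .$$

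So the error in each entry is $L-\sum_kd_{N+1-k}(\theta_k-\theta_{k-1})$, which is $L\Phi$ by Lemma A.1. □

The next lemma describes what a coalition sees. Write $\mathbf a$ for the vectorization of $\mathbf A$.

**Lemma A.3.** *Let $|\mathcal T|=k\le N$. The shares $(p(x_i))_{i\in\mathcal T}$ are an invertible linear image of*

$$(\mathbf G\mathbf a+\boldsymbol\xi+\gamma\boldsymbol\omega)+\mathbf H_\delta(\mathbf G'\mathbf a+\boldsymbol\xi'+\gamma\boldsymbol\omega'),\qquad \|\mathbf H_\delta\|=O(\delta). \tag{A.1}$$

*Here $\mathbf G\mathbf a+\boldsymbol\xi$ lists the entries of $\mathbf D_1,\dots,\mathbf D_k$, split into input and noise terms, and $\boldsymbol\omega$ lists those of $\mathbf W_1,\dots,\mathbf W_k$. The primed terms list the remaining coefficients. Moreover,*

$$\mathbf G\mathbf a+\boldsymbol\xi=\mathbf G\operatorname{vec}(\mathbf A+\mathbf Z_k)+(\text{centred noise independent of }\mathbf Z_k), \tag{A.2}$$

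*and $\mathbf G$ reads at most $\nu_k$ entries of its argument. The same statements hold for $q$ and $\mathbf B$.*

*Proof.* The $k$ shares are in linear bijection with the remainder of $p$ modulo $\prod_{i\in\mathcal T}(x-\delta i)$. Monomials of degree less than $k$ are their own remainders. For $h\ge k$, the coefficients of the remainder of $x^h$ are polynomials in $\delta$ that vanish at $\delta=0$. This proves (A.1).

The first $k$ coefficients of $p$ involve at most $\min(k\ell,L)$ columns, taken from matrices $\hat{\mathbf A}_j$ with $j\le k$. Writing $\mathbf A+\mathbf Z_j=(\mathbf A+\mathbf Z_k)+(\mathbf Z_j-\mathbf Z_k)$ gives (A.2).

The first $k$ coefficients of $q$ come from $\mathbf F_N,\dots,\mathbf F_{N-k+1}$. These involve at most $\min(k\ell,L)$ rows of $\hat{\mathbf B}_1,\dots,\hat{\mathbf B}_k$, so the same argument applies. □

*Proof of Theorem 4.1.* We first check accuracy. The weights are those of a divided difference. Thus $\sum_iw_{i,\mathcal S}x_i^r$ equals $0$ for $r<N-1$, equals $1$ for $r=N-1$, and is $O(\delta)$ for $r\ge N$. The coefficients of $pq$ are square integrable, because $p$ and $q$ are independent. As $\delta\to0$, it follows that

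$$\widehat{\mathbf C}_{\mathcal S}\to\sum_j(\mathbf D_j+\gamma\mathbf W_j)(\mathbf F_j+\gamma\mathbf W'_j)$$

in mean square, for every $\mathcal S$. By Lemma A.2, we can fix $\gamma>0$ so that $\mathsf{LMSE}(\Gamma)\le n^2L\Phi+\Delta$ for all sufficiently small $\delta$.

Next we check the profiles. Let $|\mathcal T|=k\le N$. Put $\mathbf G_\delta=\mathbf G+\mathbf H_\delta\mathbf G'$, and let $\mathbf\Sigma_\delta$ be the covariance of the noise in (A.1). The requirement of Definition 3.1 for $\mathcal T$ is

$$\mathbf\Sigma_\delta-\sigma_k^2\mathbf G_\delta\mathbf G_\delta^T\succeq0. \tag{A.3}$$

At $\delta=0$, the left side is at least $\gamma^2\mathbf I$ by (A.2). By continuity, (A.3) holds for all small $\delta$, simultaneously for the finitely many sets $\mathcal T$.

If $k>N$, all shares in $\mathcal T$ are linear functions of any $N$ of them, and $\sigma_N\ge\sigma_k$. The shares of $\mathbf B$ are handled in the same way.

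Finally, let $\ell=L$. The input terms of $p(x_i)$ and $q(x_i)$ are then $(c_1+O(\delta))\mathbf A$ and $(d_1+O(\delta))\mathbf B$. Divide the shares by these nonzero scalars and absorb the scalars into the weights. □

*Remark 1.* For $\ell=L$, the coefficients of $x^{j-1}$ are $\hat{\mathbf A}_j-\hat{\mathbf A}_{j-1}$ and $\hat{\mathbf B}_j$, apart from the $\gamma$ terms. These do not depend on $N$. The code built for $N=P$ therefore approaches the optimum for every number of responses at once.

Pure DP needs more care, because the perturbation $\mathbf H_\delta\boldsymbol\xi'$ is unbounded and correlated with $\boldsymbol\xi$. We hide it with noise that has polynomial tails.

**Lemma A.4.** *Suppose that the $\mathbf Z_j$ have finite moments of all orders, and that the entries of the $\mathbf W_j$ have the unit-variance density $\frac2\pi(1+w^2)^{-2}$. Fix $\gamma$. If $(\mathbf D_1,\dots,\mathbf D_k)$ has privacy loss $\lambda$ between $\mathbf A$ and $\mathbf A'$, then any $k$ shares have privacy loss at most*

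$$\lambda+O(\delta)\|\mathbf A-\mathbf A'\|_F,$$

*where the implied constant does not depend on $\mathbf A,\mathbf A'$.*

*Proof.* The term $\gamma\mathbf H_\delta\boldsymbol\omega'$ in (A.1) is independent of the others. Adding it is post-processing, so we omit it.

Let $\varphi$ be the density of $\gamma\boldsymbol\omega$ on $\mathbb R^M$, where $M=kn\ell$. There is a constant $C$ such that $|\nabla\varphi|\le C\varphi$, $\|\nabla^2\varphi\|\le C\varphi$, and

$$C^{-1}(1+|z|)^{-4M}\le\frac{\varphi(u-z)}{\varphi(u)}\le C(1+|z|)^{4M}\qquad\text{for all }u,z. \tag{A.4}$$

The last bound follows by applying $1+(u-z)^2\le2(1+u^2)(1+z^2)$ in each coordinate, in both directions.

The remaining part of (A.1) has density $h_\delta(\,\cdot-\mathbf G_\delta\mathbf a)$, where

$$h_\delta(u)=\mathbb E\,\varphi(u-\boldsymbol\xi-\mathbf H_\delta\boldsymbol\xi').$$

Take $\delta$ small enough that $\|\mathbf H_\delta\|\le1$, and put $Q=1+|\boldsymbol\xi|+|\boldsymbol\xi'|$. By (A.4) and the mean value theorem, uniformly in $u$,

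$$h_\delta(u)\ge C^{-1}\mathbb E[Q^{-4M}]\,\varphi(u),$$

$$|h_\delta(u)-h_0(u)|+|\nabla h_\delta(u)-\nabla h_0(u)|\le O(\delta)\,\mathbb E[Q^{4M+1}]\,\varphi(u).$$

Also $|\nabla\log h_\delta|\le C$. Together these give

$$\sup_u|\nabla\log h_\delta(u)-\nabla\log h_0(u)|=O(\delta).$$

Let $\mathbf e=\operatorname{vec}(\mathbf A-\mathbf A')$. Replace $\mathbf G_\delta$ by $\mathbf G$, and then $h_\delta$ by $h_0$, using the two gradient bounds in turn. We obtain

$$\log\frac{h_\delta(u)}{h_\delta(u+\mathbf G_\delta\mathbf e)}\le\log\frac{h_0(u)}{h_0(u+\mathbf G\mathbf e)}+O(\delta)|\mathbf e|.$$

The vector $\mathbf G\mathbf a+\boldsymbol\xi+\gamma\boldsymbol\omega$ is a post-processing of $(\mathbf D_1,\dots,\mathbf D_k)$. Since $h_0$ is positive and continuous, the first term on the right is at most $\lambda$ for every $u$. □

*Proof of Theorem 4.2.* As before, it suffices to consider $k\le N$.

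(a) Make all the noise Gaussian. By (A.3), the vector (A.1) has the law of $\mathbf G_\delta(\mathbf a+\sigma_k\mathbf g)$ plus independent Gaussian noise, where $\mathbf g$ is standard Gaussian. It is therefore a post-processing of the Gaussian mechanism.

(b) We use the coupling of [13]. If $\sigma_j=0$, put $\mathbf Z_j=0$. Otherwise, let each entry of $\mathbf Z_j-\mathbf Z_{j+1}$ be zero with probability $\sigma_{j+1}^2/\sigma_j^2$, and Laplace with variance $\sigma_j^2$ with the remaining probability. Its characteristic function is

$$\frac{1+\sigma_{j+1}^2y^2/2}{1+\sigma_j^2y^2/2}.$$

The product over $j\ge k$ telescopes, so $\mathbf Z_k$ has i.i.d. Laplace entries of variance $\sigma_k^2$. By Cauchy–Schwarz, releasing $\nu_k$ entries of $\mathbf A+\mathbf Z_k$ has privacy loss at most $\sqrt{2\nu_k}\,\|\mathbf A-\mathbf A'\|_F/\sigma_k$. Apply (A.2) and Lemma A.4 with $\delta$ small.

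(c) Give $\mathbf Z_1$ i.i.d. staircase entries, and put $\mathbf Z_j=0$ for $j\ge2$. Then $\mathbf D_1$ is a multiple of one entry of $\mathbf A+\mathbf Z_1$, so it is $\epsilon$-DP. Apply Lemma A.4. □

### B. Converse

*Proof of Theorem 4.3.* Relabel the nodes so that $\mathcal S=[N]$. Define spaces of random variables

$$\mathcal U_k=\operatorname{span}\{\text{entries of }\tilde{\mathbf A}_1,\dots,\tilde{\mathbf A}_k\},\qquad \mathcal V_k=\operatorname{span}\{\text{entries of }\tilde{\mathbf B}_k,\dots,\tilde{\mathbf B}_N\},$$

with $\mathcal U_0=\{0\}$. The first sequence increases and the second decreases. We write $\Pi$ for orthogonal projection.

*Step 1: Privacy.* Let $X=\langle\mathbf V',\mathbf A\rangle+Z\in\mathcal U_k$. By Assumption 3.1 and Definition 3.1,

$$\mathbb E[X^2]=\|\mathbf V'\|_F^2+\mathbb E[Z^2]\ge\|\mathbf V'\|_F^2/c_k .$$

For any $\mathbf V$, we have $\mathbb E[X\langle\mathbf V,\mathbf A\rangle]=\langle\mathbf V,\mathbf V'\rangle$. Applying Cauchy–Schwarz and maximizing over unit vectors $X$ gives the first bound below. The second follows in the same way.

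$$\|\Pi_{\mathcal U_k}\langle\mathbf V,\mathbf A\rangle\|^2\le c_k\|\mathbf V\|_F^2,\qquad \|\Pi_{\mathcal V_k}\langle\mathbf V,\mathbf B\rangle\|^2\le d_{N+1-k}\|\mathbf V\|_F^2. \tag{A.5}$$

*Step 2: Storage.* Let $\mathbf J_k$ be the $nL\times nL$ symmetric matrix of the quadratic form $\mathbf V\mapsto\|\Pi_{\mathcal U_k}\langle\mathbf V,\mathbf A\rangle\|^2$. By (A.5), $0\preceq\mathbf J_k\preceq c_k\mathbf I$. Each share has $n\ell$ entries, so for $0\le h\le k$ the difference $\mathbf J_k-\mathbf J_{k-h}$ is positive semidefinite of rank at most $hn\ell$.

Fix $r\in[nL]$ and take $h=\lceil r/(n\ell)\rceil-1$, so that $hn\ell<r$. If $h<k$, Weyl's inequality bounds the $r$-th largest eigenvalue of $\mathbf J_k$ by $\|\mathbf J_{k-h}\|\le c_{k-h}$. If $h\ge k$, that eigenvalue is $0=c_{k-h}$. Summing over $r$ gives

$$\operatorname{tr}\mathbf J_k\le\sum_{r=1}^{nL}c_{k+1-\lceil r/(n\ell)\rceil}=n\theta_k. \tag{A.6}$$

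*Step 3: Decoding.* Let $\mathcal X_k$ be an orthonormal basis of the orthogonal complement of $\mathcal U_{k-1}$ in $\mathcal U_k$. Let $\mathcal Y_k$ be an orthonormal basis of $\mathcal V_k$. By independence, the products

$$\{XY:\ k\in[N],\ X\in\mathcal X_k,\ Y\in\mathcal Y_k\}$$

are orthonormal. Call their span $\mathcal W$.

An entry of $\tilde{\mathbf A}_i$ lies in the span of $\mathcal X_1\cup\dots\cup\mathcal X_i$. An entry of $\tilde{\mathbf B}_i$ lies in $\mathcal V_k$ for every $k\le i$. Their product therefore lies in $\mathcal W$. So does every entry of $\widehat{\mathbf C}_{\mathcal S}$, for any bilinear node maps and any linear decoder. Hence

$$\mathbb E\|\mathbf{AB}-\widehat{\mathbf C}_{\mathcal S}\|_F^2\ge n^2L-\sum_{x,y}\|\Pi_{\mathcal W}(\mathbf{AB})_{x,y}\|^2. \tag{A.7}$$

For $X\in\mathcal X_k$, independence and (A.5) give

$$\sum_{Y\in\mathcal Y_k}\big(\mathbb E[(\mathbf{AB})_{x,y}XY]\big)^2=\Big\|\Pi_{\mathcal V_k}\sum_r\mathbb E[XA_{x,r}]\,B_{r,y}\Big\|^2\le d_{N+1-k}\sum_r\big(\mathbb E[XA_{x,r}]\big)^2 .$$

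Moreover,

$$\sum_{X\in\mathcal X_k}\sum_{x,r}\big(\mathbb E[XA_{x,r}]\big)^2=\operatorname{tr}\mathbf J_k-\operatorname{tr}\mathbf J_{k-1}.$$

Summing over $x,y,X,k$, and then summing by parts, we get

$$\sum_{x,y}\|\Pi_{\mathcal W}(\mathbf{AB})_{x,y}\|^2\le n\sum_{k=1}^Nd_{N+1-k}(\operatorname{tr}\mathbf J_k-\operatorname{tr}\mathbf J_{k-1})=n\sum_{k=1}^N(d_{N+1-k}-d_{N-k})\operatorname{tr}\mathbf J_k .$$

The coefficients in the last sum are nonnegative. By (A.6) and Lemma A.1, the right side is at most $n^2L(1-\Phi)$. Substituting in (A.7) completes the proof. □

*Proof of Theorem 4.4.* Consider a linear combination $\langle\mathbf V,\mathbf A\rangle+Z$ of $k$ shares. The case $\mathbf V=0$ is trivial, so scale it to have $\|\mathbf V\|_F=1$. On the inputs $\mathbf A=h\mathbf V$, it becomes the scalar mechanism $h\mapsto h+Z$. This mechanism inherits the guarantee by post-processing.

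Let $D_2$ be the Rényi divergence of order $2$ of $h+Z$ from $Z$. Cauchy–Schwarz gives the Hammersley–Chapman–Robbins bound

$$h^2\le\operatorname{Var}(Z)\,(e^{D_2}-1).$$

Under $\rho$-zCDP, take $h=1$ and use $D_2\le2\rho$. Under metric $\rho$-zCDP, use $D_2\le2\rho h^2$ and let $h\to0$.

Under $\epsilon$-DP, (2.1) gives $\mathbb E[Z^2]\ge v(\epsilon)$. Under metric $\epsilon$-DP, the noise $Z/h$ provides $\epsilon h$-DP for every $h>0$. Hence $\mathbb E[Z^2]\ge h^2v(\epsilon h)$, which tends to $2/\epsilon^2$ as $h\to0$. □

## Appendix B: Two Unequally Trusted Nodes

Equation (A.3) of [1] computes the error of the Shamir code at two distinct evaluation points, on the way to letting the points merge. We show that this intermediate expression is itself an optimum.

**Proposition B.1.** *Let $n=L=1$, $P=N=2$ and $0<u_1<u_2$. Among schemes with shares $A+R_i$, $B+S_i$ such that $\mathbb E[R_i^2],\mathbb E[S_i^2]\ge u_i^2$, the minimum error is*

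$$\frac{2u_1^2u_2^2}{2u_1^2u_2^2+(u_1+u_2)^2+2}. \tag{B.1}$$

*Proof.* By [1, Eq. (A.3)], the value (B.1) is attained by $R_i=u_i\Lambda$ and $S_i=u_i\Theta$, where $\Lambda,\Theta$ are independent, centred and of unit variance.

For the converse, put $a_i=u_i^2/(1+u_i^2)$. By the argument for (A.5), the residual of $A$ after projection onto $\tilde A_i$ has squared norm at least $a_i$. Normalize this residual and mix it with fresh centred noise. This yields a unit vector $X_i$ orthogonal to $\tilde A_i$ with $\mathbb E[X_iA]=\sqrt{a_i}$. Construct $Y_i$ from $B$ in the same way, independently.

Splitting off the components along $A$ and $B$ shows that

$$|\mathbb E[X_1X_2]|,\ |\mathbb E[Y_1Y_2]|\le\kappa:=\sqrt{a_1a_2}+\sqrt{(1-a_1)(1-a_2)}.$$

The variable $T=X_1Y_2+X_2Y_1$ is orthogonal to both node outputs. It satisfies $\mathbb E[T\cdot AB]=2\sqrt{a_1a_2}$ and $\mathbb E[T^2]\le2+2\kappa^2$. By Cauchy–Schwarz, the error is at least $2a_1a_2/(1+\kappa^2)$, which equals (B.1). □

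For either ordering of the two nodes, the argument of Theorem 4.3 gives only the bound $a_1a_2$. Since $\kappa<1$, the optimum (B.1) is strictly larger.
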